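\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\Nnon}{N_{\mathrm{non}}}
\newcommand{\Ndet}{N_{\mathrm{det}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Saturation-free logged-oracle guarantees for neural approximations of
variational problems: optimal certificates and sharp auxiliary resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
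\maketitle

\begin{abstract}
The most accurate of the \(K\) checkpoints logged by a neural PDE solver has
to be found without the exact solution. Bounja, Laayouni, Achchab and Sakat
proved that minimizing a conforming Riesz monitor finds it once the auxiliary
space is fine enough. They give no bound on the required resolution, and their
computable guarantees assume saturation. We remove both limitations. For every
auxiliary space, we give a computable formula for the largest ratio of selected
error to oracle error that is compatible with the tested residuals. This
certificate needs no saturation, cannot be improved from the same data, and
tends to one under refinement uniformly in the load. We then show that
selection within a factor \(1+\varepsilon\) of the oracle, with failure
probability \(\delta\), requires in the worst case
\(\Theta(\min\{K,\varepsilon^{-2}\log((1+\varepsilon^2K)/\delta)\})\)
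test functions, for all \(K\geq2\), \(\varepsilon\leq1\) and
\(\delta\leq1/4\). A random auxiliary space followed by one enrichment attains
this order, and no adaptive randomized procedure does better. The same count
governs exact recovery under a relative gap \(\varepsilon\), and a stopping
rule is given for an unknown gap. The results extend to nonsymmetric and
indefinite well-posed problems.
\end{abstract}

\noindent\textbf{Keywords:} Checkpoint selection; Neural PDE solvers;
Riesz monitor; Saturation-free certification; Oracle inequality; Adaptive
linear measurements.

\section{Introduction}
\label{sec:introduction}

A training run of a neural PDE solver leaves behind checkpoints
\(u_1,\ldots,u_K\), one of which must be delivered as the approximation of the
exact solution \(u^\ast\). For a symmetric coercive problem with bilinear form
\(a\), the natural choice is a \emph{logged energy oracle}, that is, an index
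attaining
\[
E_\ast:=\min_k E_k,
\qquad
E_k:=\|u^\ast-u_k\|_a.
\]
These numbers involve \(u^\ast\). What can be evaluated is the residual of each
checkpoint against finitely many test functions.

Bounja, Laayouni, Achchab and Sakat \cite{BLAS} select a minimizer \(s\) of
the conforming Riesz monitor \(\eta_{W,k}\), the dual norm of the \(k\)th
residual over a finite-dimensional space \(W\). Their main result states that,
along a nested hierarchy \(W=V_m\) with dense union,
\begin{equation}
0\leq E_s-E_\ast\leq\max_k\,(E_k-\eta_{V_m,k})\longrightarrow0,
\label{eq:source}
\end{equation}
so that \(s\) is an oracle for all large \(m\). The bound in
\eqref{eq:source} is not observable, and the level at which recovery occurs
is not estimated. The computable guarantees of \cite{BLAS} rest on a
saturation assumption, whose removal is listed there as a further direction.
Two questions remain: what is guaranteed at a given resolution, and how much
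resolution does selection need?

The first question has an exact answer. Write \(\eta_k=\eta_{W,k}\), and let
\(\omega_{sk}\) be the energy distance from \(u_s-u_k\) to \(W\), which does
not involve \(u^\ast\). If the monitors are positive, then
Theorem~\ref{thm:certificate} gives
\begin{equation}
\frac{E_s}{E_\ast}\leq\Gamma_{W,s}:=
\max_k
\frac{\sqrt{(\eta_s+\eta_k)^2+\omega_{sk}^2}
+\sqrt{(\eta_s-\eta_k)^2+\omega_{sk}^2}}{2\eta_k},
\label{eq:certificate}
\end{equation}
and no smaller bound holds for all loads with the same tested residuals.
For a monitor minimizer,
\(\Gamma_{W,s}\leq\sqrt{(1+\sigma_W)/(1-\sigma_W)}\), where \(\sigma_W\) is
the sine of the largest angle between \(W\) and a difference of checkpoints.
This implies the eventual recovery theorem of \cite{BLAS} for the same rule,
with a computable rate that is uniform in the load.

The second question is answered by our main result,
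Theorem~\ref{thm:main}. The least number of test functions with which
\(E_s\leq(1+\varepsilon)E_\ast\) can be ensured with probability
\(1-\delta\), for every archive of size \(K\) and every load, is
\begin{equation}
\Nad(K,\varepsilon,\delta)\asymp
\min\Bigl\{K,\ \varepsilon^{-2}\log\frac{1+\varepsilon^2K}{\delta}\Bigr\}.
\label{eq:main_intro}
\end{equation}
The constants are absolute. They do not depend on the spatial dimension, the
coefficients or the regularity of \(u^\ast\). Riesz monitors on two nested
spaces attain the upper bound. The lower bound covers every procedure that
chooses its tests adaptively and at random and reads their values exactly.
Without adaptivity the order is
\(\min\{K,\varepsilon^{-2}\log(K/\delta)\}\), and without randomness it is
\(K\).

Two recent papers are closest to the selection problem. Liang and Liu
\cite[Theorem~1]{LiangLiu} show that the span of the candidate differences is
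sufficient, and minimal among linear observations, for selection that is exact
for every target. They also certify decisions for strongly monotone
discretizations. Zeng \cite{Zeng} ranks networks for layered diffusion by
validated quadrature of their Ritz values and bounds their errors through
equilibrated fluxes. Observing the difference space and comparing Ritz values
both amount to as many as \(K-1\) tests. Our results describe what is possible
when the difference space is only partly observed.

Several of our tools come from the theory of linear measurements. Angles and
null-space conditions are known to govern recovery in Hilbert spaces
\cite{CDD,Bourrier,Binev}, and our deterministic lower bound is the argument
of Cohen, Dahmen and DeVore \cite{CDD}. Random projections were used to
estimate the errors of many approximations at once by Smetana, Zahm and Patera
\cite{SZP}. Projecting to a lower dimension and then checking a shortlist is
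an idea of Anagnostopoulos, Emiris and Psarros \cite{AEP} for nearest-neighbor
search. Our upper bounds adapt these two ideas to the Riesz monitor.
Price and Woodruff \cite{PW} proved a nonadaptive lower bound of order
\(\varepsilon^{-2}(1+\log(1/\delta))\) for the related problem of one-sparse
recovery with one-sparse output. Planting a vector in Gaussian noise is a
standard route to lower bounds, adaptive ones included \cite{PW,ACD}.
The quantity \(\varepsilon^{-2}\log(2+\varepsilon^2K)\) also appears in the
sharp Johnson--Lindenstrauss dimension \cite{LN,AK,Jain}. That problem concerns
distances among \(K\) known points, whereas ours concerns distances to an
unknown point.

The main new step is the adaptive lower bound in the whole parameter range.
When \(\varepsilon^2K\) is small compared with every power of \(K\), Gaussian
noise of the required size makes other checkpoints better than the planted
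one. We confine the noise to a polytope and control adaptive tests by a
volume-preserving shear. We know of no earlier proof of
\eqref{eq:certificate} or \eqref{eq:main_intro}.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:certificate}
treats a prescribed auxiliary space, Section~\ref{sec:upper} constructs small
auxiliary spaces, and Section~\ref{sec:lower} proves their optimality.
Section~\ref{sec:discussion} covers nonsymmetric problems and the limits of
the results.

\section{Problem setting}
\label{sec:setting}

\subsection{Variational problem and conforming monitor}

We use the framework of \cite{BLAS}. Let \(V_0\) be an infinite-dimensional
closed subspace of a real Hilbert space \(X\), and let \(\Acal=u_b+V_0\).
The form \(a\) is continuous and symmetric on \(X\) and coercive on \(V_0\).
Orthogonality in \(V_0\) always refers to \(a\). For a load \(\ell\in X'\), the
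solution \(u^\ast\in\Acal\) satisfies \(a(u^\ast,v)=\ell(v)\) for all
\(v\in V_0\). Every \(u\in\Acal\) is the solution for some load, namely
\(a(u,\cdot)\).

An archive is a list \(u_1,\ldots,u_K\in\Acal\). With \(z_k:=u^\ast-u_k\),
the residuals are
\[
\langle R(u_k),v\rangle:=\ell(v)-a(u_k,v)=a(z_k,v),
\qquad v\in V_0.
\]
For a finite-dimensional space \(W\subset V_0\), let \(P_W\) be the orthogonal
projection and \(Q_W:=I-P_W\). The vector \(P_Wz_k\) is obtained by a Galerkin
solve in \(W\) with right-hand side \(R(u_k)\), and the monitor is
\[
\eta_{W,k}:=\|P_Wz_k\|_a,
\qquad
E_k^2=\eta_{W,k}^2+\|Q_Wz_k\|_a^2.
\]
For a set \(S\) of indices, put
\(D_S:=\operatorname{span}\{u_j-u_k:j,k\in S\}\), and write \(D\) when \(S\)
is the whole archive.

\subsection{Tests and selection procedures}

A \emph{test} is one evaluation \(\ell(v)\) with \(v\in V_0\). It supplies the
residual of every checkpoint against \(v\), so all monitors on \(W\) together
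use \(\dim W\) tests. A \emph{procedure} knows \(a\) and the archive, accesses
the load only through tests, and returns an index \(s\). Its choices are Borel
functions of a random seed and of the values already observed. It is
\emph{nonadaptive} if the test functions depend on the seed alone.

Throughout, \(K\geq2\), \(0<\varepsilon\leq1\) and \(0<\delta\leq1/4\). Let
\(\Nad(K,\varepsilon,\delta)\) be the least \(n\) such that every archive with
at most \(K\) members admits a procedure with at most \(n\) tests satisfying
\begin{equation}
\Prob\bigl(E_s\leq(1+\varepsilon)E_\ast\bigr)\geq1-\delta
\qquad\text{for every load.}
\label{eq:goal}
\end{equation}
Define \(\Nnon(K,\varepsilon,\delta)\) in the same way for nonadaptive
procedures, and \(\Ndet(K,\varepsilon)\) for deterministic, possibly adaptive,
ones. These numbers are nondecreasing in \(K\) and nonincreasing in
\(\varepsilon\) and \(\delta\). They are at least one, because \(u^\ast\) may
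equal either of two distinct checkpoints. Logarithms are natural, and \(c,C\)
denote positive absolute constants.

\section{Saturation-free guarantees at a prescribed resolution}
\label{sec:certificate}

The unresolved components \(Q_Wz_k\) are unknown, but their differences are
known. This section derives the best selection guarantee that follows from
this fact.

\subsection{The optimal certificate}

Fix \(W\), write \(\eta_k=\eta_{W,k}\), and set
\[
\omega_{jk}^2:=\|Q_W(u_j-u_k)\|_a^2
=\|u_j-u_k\|_a^2-\|P_Wz_j-P_Wz_k\|_a^2.
\]
Once the reconstructions \(P_Wz_k\) are available, evaluating
\eqref{eq:certificate} requires \(K-1\) energy distances between checkpoints
and no further solve.

\begin{theorem}[Exact worst-case near-oracle factor]
\label{thm:certificate}
Suppose that \(\min_k\eta_k>0\), and let \(s\) be any index. The supremum of
\(E_s/E_\ast\) over all loads that agree with \(\ell\) on \(W\) equals the
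number \(\Gamma_{W,s}\) in \eqref{eq:certificate}.
\end{theorem}

\begin{proof}
The solutions for these loads fill \(u^\ast+W^\perp\), and all have the same
monitors. Fix \(k\) and put \(\omega=\omega_{sk}\). The vector \(y=Q_Wz_k\)
ranges over \(W^\perp\), and \(Q_Wz_s=y+Q_W(u_k-u_s)\). Given \(\|y\|_a=t\),
the maximum of \(\|Q_Wz_s\|_a\) is \(t+\omega\). Hence
\[
\sup\frac{E_s^2}{E_k^2}
=\sup_{t\geq0}\frac{(t+\omega)^2+\eta_s^2}{t^2+\eta_k^2}.
\]
Negative values of \(t\) do not increase the supremum. The multiples of the
vectors \((t,\eta_k)\) are dense in \(\R^2\), so the supremum is the squared
spectral norm of
\[
A=\begin{pmatrix}1&\omega/\eta_k\\0&\eta_s/\eta_k\end{pmatrix}.
\]
Its singular values \(\lambda_1\geq\lambda_2\) satisfy
\[
(\lambda_1\pm\lambda_2)^2=\|A\|_F^2\pm2\det A
=\frac{(\eta_s\pm\eta_k)^2+\omega^2}{\eta_k^2}.
\]
Thus \(\lambda_1\) is the \(k\)th term of \eqref{eq:certificate}. It remains
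to use \(E_s/E_\ast=\max_kE_s/E_k\) and to exchange the supremum with the
maximum.
\end{proof}

\begin{remark}[Error bounds and selection bounds]
The errors \(E_k\) are unbounded on \(u^\ast+W^\perp\). An upper bound on
\(E_k\) itself therefore needs information beyond finitely many tests, such as
saturation or an equilibrated flux. The ratio \(E_s/E_\ast\) needs none.
\end{remark}

\subsection{Load-uniform recovery under refinement}

Define
\[
\sigma_W:=\max_{u_j\neq u_k}\frac{\omega_{jk}}{\|u_j-u_k\|_a},
\qquad
\kappa_W:=\Bigl(\frac{1+\sigma_W}{1-\sigma_W}\Bigr)^{1/2},
\]
with \(\sigma_W=0\) if all checkpoints coincide. Neither number depends on the
load.

\begin{corollary}[Sharp multiplicative oracle inequality]
\label{cor:angle}
Let \(\sigma_W<1\) and \(\lambda\geq1\). If
\(\eta_s\leq\lambda\min_k\eta_k\), then
\[
E_s\leq\lambda\kappa_WE_\ast,
\]
and \(\Gamma_{W,s}\leq\lambda\kappa_W\) whenever \(\Gamma_{W,s}\) is defined.
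For every archive of two distinct checkpoints with \(\sigma_W<1\), some load
and some monitor minimizer give \(E_s=\kappa_WE_\ast>0\).
\end{corollary}

\begin{proof}
Write \(\sigma_W=\sin\theta\) with \(0\leq\theta<\pi/2\), so that
\(\kappa_W=\sec\theta+\tan\theta\). For every \(k\),
\[
\omega_{sk}\leq\tan\theta\,\|P_W(u_s-u_k)\|_a
\leq\tan\theta\,(\eta_s+\eta_k).
\]
If \(\eta_k=0\), then \(\eta_s=0\), and this inequality gives \(u_s=u_k\).
Otherwise, the preceding proof bounds \(E_s/E_k\) by the \(k\)th term of
\eqref{eq:certificate}, which is at most
\[
\frac{\kappa_W(\eta_s+\eta_k)+|\eta_s-\eta_k|}{2\eta_k}
\leq\kappa_W\frac{\max\{\eta_s,\eta_k\}}{\eta_k}
\leq\lambda\kappa_W.
\]
For sharpness, put \(v=u_2-u_1\), choose a unit vector \(y\in W^\perp\) with
\(a(v,y)=\sigma_W\|v\|_a\), and take
\(u^\ast=\frac12(u_1+u_2+\|v\|_ay)\). Then \(\eta_1=\eta_2\),
\(E_1^2=\frac12(1+\sigma_W)\|v\|_a^2\) and
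\(E_2^2=\frac12(1-\sigma_W)\|v\|_a^2\).
\end{proof}

Along a nested hierarchy with dense union, \(\sigma_{V_m}\downarrow0\), since
there are finitely many differences. Hence \(E_s\to E_\ast\), and \(s\) is an
oracle as soon as \(\kappa_{V_m}E_\ast\) is below every non-oracle error. This
recovers the consistency and eventual selection results of \cite{BLAS}.
In addition, the condition \(\kappa_{V_m}\leq1+\varepsilon\) can be checked,
holds after finitely many refinements, and certifies the factor
\(1+\varepsilon\) for all loads at once. The rate depends only on how well the
checkpoint differences are approximated. For a particular load the
unobservable bound \eqref{eq:source} may be the smaller one.

The case \(\sigma_W=0\) is the difference-space principle of
\cite[Theorem~1]{LiangLiu}. We record it for subsets of the archive.

\begin{lemma}[Exact ordering on a shortlist]
\label{lem:shortlist}
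If \(D_S\subset W\), then \(E_k^2-\eta_{W,k}^2\) has the same nonnegative value
for all \(k\in S\). In particular, \(|S|-1\) tests suffice to order \(S\)
exactly.
\end{lemma}

\begin{proof}
For \(j,k\in S\), one has \(Q_Wz_j-Q_Wz_k=Q_W(u_k-u_j)=0\).
\end{proof}

No prescribed space can serve all archives. If \(0\neq u_2-u_1\in W^\perp\)
and \(u^\ast=u_2\), both monitors vanish although \(E_1>E_\ast=0\). A bound on
the resolution in terms of \(K\) therefore requires test functions adapted to
the archive.

\section{Random auxiliary spaces and logged-oracle selection}
\label{sec:upper}

This section shows that a space which ranks the archive well can be replaced
by a small random subspace of it.

\subsection{One-stage and two-stage selection}

Let \(U\subset V_0\) have finite dimension \(d\) and satisfy \(\sigma_U<1\).
The main choice is \(U=D\), for which \(\kappa_U=1\); a finite element space
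is also allowed. For \(1\leq n<d\), let \(W\) be a uniformly distributed
\(n\)-dimensional subspace of \(U\), and put
\(\widehat\eta_k^{\,2}:=(d/n)\eta_{W,k}^2\). For \(n\geq d\), take \(W=U\)
and \(\widehat\eta_k=\eta_{U,k}\). Call \(k\) \emph{overestimated} if
\(\widehat\eta_k^{\,2}>(1+\varepsilon)\eta_{U,k}^2\), and
\emph{underestimated} if
\(\widehat\eta_k^{\,2}<\eta_{U,k}^2/(1+\varepsilon)\).

By \cite[Lemma~2.2]{DG}, for a unit vector \(z\in U\) and \(n<d\), the
probability that \((d/n)\|P_Wz\|_a^2\) is at least \(b>1\), or at most
\(b<1\), is bounded by \(\exp(-\frac n2(b-1-\log b))\). For
\(b=(1+\varepsilon)^{\pm1}\) one has \(b-1-\log b\geq\varepsilon^2/8\).
Since \(P_Wz_k=P_WP_Uz_k\), it follows that
\begin{equation}
\Prob(k\text{ overestimated})\leq e^{-n\varepsilon^2/16},
\qquad
\Prob(k\text{ underestimated})\leq e^{-n\varepsilon^2/16}.
\label{eq:JL}
\end{equation}

\begin{proposition}[Near-oracle selection with few tests]
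\label{prop:upper}
For every load, each of the following rules gives
\(E_s\leq(1+\varepsilon)\kappa_UE_\ast\) with probability at least
\(1-\delta\).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Take \(n=\lceil16\varepsilon^{-2}\log(K/\delta)\rceil\), and let \(s\)
minimize \(\eta_{W,k}\).
\item Take
\(n=\lceil16\varepsilon^{-2}\log((1+\varepsilon^2K)/\delta)\rceil\). Let \(S\)
consist of the \(\min\{K,\lceil\varepsilon^{-2}\rceil\}\) indices with the
smallest \(\eta_{W,k}\), and let \(s\) minimize \(\eta_{W+D_S,k}\) over \(S\).
\end{enumerate}
The rules use at most \(n\) and \(n+\varepsilon^{-2}\) tests, respectively.
\end{proposition}

\begin{proof}
Let \(j\) minimize \(\eta_{U,k}\), and call \(k\) \emph{poor} if
\(\eta_{U,k}>(1+\varepsilon)\eta_{U,j}\). By Corollary~\ref{cor:angle}, every
index that is not poor satisfies the required bound. If \(j\) is not
overestimated, then every poor \(k\) with
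\(\widehat\eta_k\leq\widehat\eta_j\) is underestimated, because
\[
\widehat\eta_k^{\,2}\leq(1+\varepsilon)\eta_{U,j}^2
<\eta_{U,k}^2/(1+\varepsilon).
\]
Rule (i) therefore fails with probability at most
\(Ke^{-n\varepsilon^2/16}\leq\delta\).

By Lemma~\ref{lem:shortlist}, rule (ii) returns the best member of \(S\). It
can fail only if all members of \(S\) are poor, and then \(j\notin S\). In that
case either \(j\) is overestimated or at least \(\varepsilon^{-2}\) indices are
underestimated. By \eqref{eq:JL} and Markov's inequality, this has probability
at most \((1+\varepsilon^2K)e^{-n\varepsilon^2/16}\leq\delta\).
\end{proof}

\subsection{Exact recovery with an unknown gap}

Take \(U=D\). For \(j=0,1,\ldots\), put \(\varepsilon_j=2^{-j}\) and
\(n_j=4^j\lceil16\log(2K^2/\delta)\rceil\), and perform the following round.
If \(n_j\geq\dim D\), minimize \(\eta_{D,k}\) and stop. Otherwise draw \(W\)
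of dimension \(n_j\) and form
\[
S=\bigl\{k:\eta_{W,k}\leq(1+\varepsilon_j)\min_l\eta_{W,l}\bigr\}.
\]
If \(|S|\leq n_j\), minimize \(\eta_{W+D_S,k}\) over \(S\) and stop.

\begin{corollary}[Observable stopping rule]
\label{cor:stopping}
Let \(\nu(\varepsilon):=\#\{k:E_k\leq(1+\varepsilon)E_\ast\}\). For every
load, with probability at least \(1-\delta\), this procedure returns a logged
oracle and uses at most
\[
C\inf_{0<\varepsilon\leq1}
\bigl(\varepsilon^{-2}\log(K/\delta)+\nu(\varepsilon)\bigr)
\]
tests.
\end{corollary}

\begin{proof}
There are fewer than \(K\) random rounds. By \eqref{eq:JL}, with probability at
least \(1-\delta\) no index is overestimated or underestimated in any round, at
the tolerance of that round. On this event every oracle lies in \(S\), since
it minimizes \(\eta_{D,k}\). Moreover, every \(k\in S\) satisfies
\(\eta_{D,k}\leq(1+\varepsilon_j)^2\min_l\eta_{D,l}\), and hence
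\(E_k\leq(1+3\varepsilon_j)E_\ast\) by Lemma~\ref{lem:shortlist}. The output is
thus an oracle.

Given \(\varepsilon\), the procedure stops no later than the first \(j\) with
\(3\varepsilon_j\leq\varepsilon\) and \(n_j\geq\nu(\varepsilon)\). For this
\(j\), one has \(n_j\leq\max\{36\varepsilon^{-2}n_0,4\nu(\varepsilon)\}\).
Round \(i\) uses at most \(2n_i\) tests, and these numbers grow geometrically.
\end{proof}

\section{Lower bounds and sharp auxiliary resolution}
\label{sec:lower}

We now show that Proposition~\ref{prop:upper} cannot be improved by any
procedure. We construct archives with a planted oracle, develop the changes of
measure needed for adaptive tests, and then treat the dependence on \(\delta\)
and on \(K\) in turn.

\subsection{Archives with a planted oracle}

After subtracting \(u_b\), identify a subspace of \(V_0\) isometrically with
\(\R^d\times\R\). The solution will be \(u^\ast=(x,0)\), so a test reveals one
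inner product \(\langle x,v\rangle\) with \(v\in\R^d\). Write \(|\cdot|\) for
the Euclidean norm and \(\gamma\) for the standard Gaussian measure on
\(\R^d\). Let \(w_1,\ldots,w_K\in\R^d\) satisfy
\begin{equation}
0.99\leq|w_k|^2\leq1.01,
\qquad
\langle w_k,w_l\rangle\leq0.01\quad(k\neq l).
\label{eq:separated}
\end{equation}
Put
\[
B:=10^3\varepsilon\sqrt d,\qquad
\beta:=B^2/d=10^6\varepsilon^2,\qquad
L:=B+\sqrt d,\qquad
p:=2e^{-B^2/2100},
\]
and define the archive and the set of admissible noise vectors by
\[
u_k:=L\bigl(w_k,\sqrt{1.01-|w_k|^2}\bigr),
\qquad
\Xi:=\Bigl\{\xi:\max_k|\langle\xi,w_k\rangle|\leq\tfrac B8,\
|\xi|\leq10\sqrt d+\tfrac B{33}\Bigr\}.
\]
The Gaussian tail bound and Markov's inequality give
\begin{equation}
\gamma\bigl(|\langle\xi,w_k\rangle|>B/32\bigr)\leq p,
\qquad
\gamma(\Xi)\geq0.99-Kp.
\label{eq:tails}
\end{equation}

\begin{lemma}[Planted gap]
\label{lem:planted}
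If \(x=\xi+Bw_i\) with \(\xi\in\Xi\), then \(E_k>(1+\varepsilon)E_i\) for all
\(k\neq i\).
\end{lemma}

\begin{proof}
The checkpoints have equal norms, so
\[
E_k^2-E_i^2=2L\langle x,w_i-w_k\rangle\geq2L(0.98B-B/4)>LB.
\]
Also
\(E_i^2\leq(11.005\sqrt d+B/33)^2+0.02L^2\leq243d+0.022L^2\).
Since \(\varepsilon d\leq10^{-3}LB\) and \(\varepsilon L\leq1.001B\), we obtain
\(3\varepsilon E_i^2\leq0.8LB\). Finally,
\((1+\varepsilon)^2\leq1+3\varepsilon\).
\end{proof}

Draw \(i\) uniformly, draw \(\xi\) independently from a law to be specified,
and run a procedure on \(x=\xi+Bw_i\). We call the event
\(\{\xi\in\Xi,\ s\neq i\}\) a \emph{miss}. Under \eqref{eq:goal},
Lemma~\ref{lem:planted} bounds its probability by \(\delta\), and the same
bound holds for some fixed value of the seed. It therefore suffices to bound
the miss probability of deterministic procedures from below.

For \(n\leq d\), we may assume that such a procedure makes exactly \(n\) tests
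\(v_1,\ldots,v_n\) and that they are orthonormal. Indeed, one can apply
Gram--Schmidt and replace redundant or omitted tests by new directions. The
vector \(v_t\) is a function of the earlier values
\(y_j=\langle x,v_j\rangle\), \(j<t\). On input \(x\), denote the output by
\(s(x)\) and the projection onto the span of the tests by \(P_x\).

\subsection{Changes of measure for adaptive tests}

The first lemma is a second-moment likelihood bound of a standard type.

\begin{lemma}[Gaussian comparison]
\label{lem:gaussian}
Consider a deterministic procedure with at most \(n\) orthonormal tests, which
may stop early. Let \(h\in\R^d\) satisfy \(|P_xh|^2\leq V\) for all \(x\). If
\(\alpha\geq1\) and the event \(F\) is determined by the observed values, then
\[
\bigl(\mathcal N(h,I)(F)\bigr)^2
\leq\alpha^ne^{V/\alpha^2}\,\mathcal N(0,\alpha^2I)(F).
\]
\end{lemma}

\begin{proof}
Put \(h_t=\langle h,v_t\rangle\). Orthogonal components of an isotropic
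Gaussian vector are independent. By induction, given the earlier values,
\(y_t\) has law \(\mathcal N(h_t,1)\) under the first measure and
\(\mathcal N(0,\alpha^2)\) under the second. Let \(\Lambda_t\) be the ratio of
these two densities at \(y_t\), and set \(\Lambda_t=1\), \(h_t=0\) after
stopping. If test \(t\) is made, then under the second measure
\[
\Ex[\Lambda_t^2\mid y_1,\ldots,y_{t-1}]
=\frac{\alpha}{\sqrt{2-\alpha^{-2}}}\,e^{h_t^2/(2\alpha^2-1)}
\leq\alpha e^{h_t^2/\alpha^2}.
\]
The final bound also holds after stopping. Hence
\(\Ex\prod_t\Lambda_t^2e^{-h_t^2/\alpha^2}\leq\alpha^n\). Since
\(\sum_th_t^2\leq V\), the likelihood ratio \(\prod_t\Lambda_t\) has second
moment at most \(\alpha^ne^{V/\alpha^2}\). Apply the Cauchy--Schwarz
inequality.
\end{proof}

The second lemma will allow us to use noise that is not Gaussian.

\begin{lemma}[Adaptive shear]
\label{lem:shear}
For a deterministic procedure with \(n\) orthonormal tests and any
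\(w\in\R^d\), the map \(x\mapsto x+(I-P_x)w\) preserves Lebesgue measure and
leaves all observed values unchanged. Under \(\gamma\), the variable
\(|P_xx|^2\) has law \(\chi_n^2\).
\end{lemma}

\begin{proof}
Complete the tests to an orthonormal basis \(v_1,\ldots,v_d\) by Gram--Schmidt
applied to the coordinate vectors. The added vectors are Borel functions of
\(y_1,\ldots,y_n\). The map \(O(x)=(\langle x,v_t\rangle)_{t\leq d}\) is a
norm-preserving Borel bijection, with inverse \(y\mapsto\sum_ty_tv_t(y)\). As
in the preceding proof, its coordinates are independent standard normal
variables under \(\gamma\). This gives the last claim. Since \(O\) preserves
both \(\gamma\) and its positive radial density, it preserves Lebesgue measure.

Adding a vector orthogonal to \(v_1,\ldots,v_n\) changes neither the tests nor
their values, by induction on \(t\). In the coordinates \(O\), the stated map
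therefore fixes \(y_1,\ldots,y_n\) and translates the other coordinates by a
vector depending only on \(y_1,\ldots,y_n\). Fubini's theorem completes the
proof.
\end{proof}

\subsection{Noise confined to a polytope}

When \(Kp\) is large, \eqref{eq:tails} no longer places Gaussian noise in
\(\Xi\). Assume \(B\geq10^3\), so that \(p\leq2e^{-476}\), and define
\[
t_k(x):=\frac{32}{B}\langle x,w_k\rangle,\qquad
\rho(t):=1-(|t|-2)_+^2,\qquad
\varphi(x):=\prod_{k=1}^K\bigl(\rho(t_k(x))_+\bigr)^2.
\]
Let \(d\mu=Z^{-1}\varphi\,d\gamma\), with \(Z=\int\varphi\,d\gamma\). Where
\(\varphi>0\), one has \(|t_k|<3\) and thus \(|\langle x,w_k\rangle|<B/8\) for
all \(k\). On this set put \(m_k:=\one_{\{|t_k|>1\}}/\rho(t_k)\), which is
either zero or at least one. The next proof follows the argument behind
\v{S}id\'ak's inequality \cite{Sidak}.

\begin{lemma}[Moments of the confined noise]
\label{lem:moments}
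One has \(\Ex_\mu|x|^2\leq d\), \(Z\geq e^{-2Kp}\), and
\(\Ex_\mu m_k^2\leq2p\) for every \(k\).
\end{lemma}

\begin{proof}
Let \(f\geq0\) be bounded, even and log-concave, and let \(v\neq0\). Marginals
of log-concave functions are log-concave \cite{Prekopa}. Hence
\(t\mapsto\Ex_\gamma[f\mid\langle x,v\rangle=t]\) is even and log-concave, and
so nonincreasing in \(|t|\). For every nondecreasing \(g\geq0\), Chebyshev's
association inequality gives
\begin{equation}
\int g(|\langle x,v\rangle|)f\,d\gamma
\leq\int g(|\langle x,v\rangle|)\,d\gamma\int f\,d\gamma.
\label{eq:association}
\end{equation}
Since \(\rho\) is even and concave, any product of factors of \(\varphi\) is
such an \(f\). Taking \(f=\varphi\), \(g(t)=t^2\) and summing over the
coordinate directions proves the first claim.

By \eqref{eq:association} and \eqref{eq:tails},
\(\int\one_{\{|t_k|>1\}}f\,d\gamma\leq p\int f\,d\gamma\). Multiplying \(f\)
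by the \(k\)th factor of \(\varphi\) thus retains at least the fraction
\(1-p\) of its integral. Induction gives \(Z\geq(1-p)^K\geq e^{-2Kp}\).
If \(f\) is the product of all factors except the \(k\)th, then
\[
Z\,\Ex_\mu m_k^2\leq\int\one_{\{|t_k|>1\}}f\,d\gamma
\leq p\int f\,d\gamma\leq\frac{pZ}{1-p}\leq2pZ.
\qedhere
\]
\end{proof}

The measure \(\mu\) may be nearly singular with respect to \(\gamma\).
Nevertheless, the Gaussian likelihood ratio still bounds the miss probability
from below. The exceptional event is controlled by \((K/d)^2p\), which can be
small even when \(Kp\) is large.

\begin{lemma}[Miss probability under confined noise]
\label{lem:miss}
Assume \eqref{eq:separated}, \(B\geq10^3\), \(M:=K/d\geq1\), and
\begin{equation}
\sum_k\langle w_k,v\rangle^2\leq9M|v|^2
\qquad\forall v\in\R^d.
\label{eq:frame}
\end{equation}
Fix a deterministic procedure with \(n\) orthonormal tests. Let \(x\sim\mu\),
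let \(i\) be independent and uniform, and put \(h:=BP_xw_i\). There is an event
\(\Bcal\) with \(\Prob(\Bcal)\leq10^8M^2p+1/K\) such that the miss probability
\(\pi\) for noise \(\xi\sim\mu\) satisfies
\begin{equation}
\pi\geq\frac23\,\Ex\Bigl[e^{\langle x,h\rangle-|h|^2/2}\,
\one_{\{|x|\leq10\sqrt d,\ |h|\leq B/33\}}\one_{\Bcal^c}\Bigr].
\label{eq:miss}
\end{equation}
\end{lemma}

\begin{proof}
Let \(f_\mu\) be the Lebesgue density of \(\mu\). In the integral over the
input \(x'=\xi+Bw_i\), substitute \(x'=x+B(I-P_x)w_i\). Then \(\xi=x-h\), and
Lemma~\ref{lem:shear} gives
\begin{equation}
\pi=\frac1K\sum_i\int f_\mu(x-h)\,
\one_{\{x-h\in\Xi\}}\one_{\{s(x)\neq i\}}\,dx.
\label{eq:sheared}
\end{equation}

We compare \(\varphi(x-h)\) with \(\varphi(x)\) where \(\varphi(x)>0\). Put
\[
\tau_k:=t_k(h)=32\langle w_i,P_xw_k\rangle,\qquad
c_k:=\frac{\rho'(t_k)}{\rho(t_k)},\qquad
\Delta:=\Bigl(\sum_kc_k\tau_k\Bigr)^2+\sum_km_k^2\tau_k^2,
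\]
with \(t_k\) and \(m_k\) evaluated at \(x\). Note that \(|c_k|\leq2m_k\). For
fixed \(x\), the projection \(P_x\) does not depend on \(i\). Thus
\eqref{eq:frame} and its adjoint form
\(|\sum_kc_kw_k|^2\leq9M\sum_kc_k^2\) give
\[
\sum_i\Delta
\leq32^2\cdot9M\,(36M+1.01)\sum_km_k^2
\leq5\cdot10^5M^2\sum_km_k^2.
\]
Lemma~\ref{lem:moments} yields \(\Ex\Delta\leq10^6M^2p\). By Markov's
inequality, \(\Bcal:=\{\Delta>0.01\}\cup\{s(x)=i\}\) satisfies the stated
probability bound.

Suppose that \(\Delta\leq0.01\) and \(|h|\leq B/33\). Then \(|\tau_k|\leq1\).
The function \(\rho\) has a \(2\)-Lipschitz derivative and is constant on
\([-2,2]\), so
\[
\rho(t_k-\tau_k)\geq\rho(t_k)-\rho'(t_k)\tau_k-\tau_k^2\one_{\{|t_k|>1\}}
=\rho(t_k)(1-\zeta_k),
\qquad
\zeta_k:=c_k\tau_k+m_k\tau_k^2.
\]
Here \(|\zeta_k|\leq3m_k|\tau_k|\leq0.3\). Using
\(\log(1-\zeta)\geq-\zeta-\zeta^2\) for \(|\zeta|\leq1/2\), and
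\(m_k\leq m_k^2\), we find
\[
\sum_k\log(1-\zeta_k)
\geq-\Bigl|\sum_kc_k\tau_k\Bigr|-10\sum_km_k^2\tau_k^2\geq-0.2.
\]
Therefore \(\varphi(x-h)\geq e^{-0.4}\varphi(x)\geq\frac23\varphi(x)\), and
\[
f_\mu(x-h)\geq\tfrac23e^{\langle x,h\rangle-|h|^2/2}f_\mu(x).
\]
If also \(|x|\leq10\sqrt d\), then \(x-h\in\Xi\), because \(\varphi(x-h)>0\).
Inserting these facts in \eqref{eq:sheared} proves \eqref{eq:miss}.
\end{proof}

\subsection{Dependence on the failure probability}

\begin{proposition}[Cost of confidence]
\label{prop:confidence}
One has
\(\Nad(K,\varepsilon,\delta)\geq c\min\{K,\varepsilon^{-2}\log(1/\delta)\}\).
\end{proposition}

\begin{proof}
For \(K<100\), use \(\Nad\geq1\). Otherwise we may decrease \(K\) to an even
number \(2d\geq100\) and increase \(\varepsilon\) to
\(\max\{\varepsilon,d^{-1/2}\}\). This changes the claimed bound by at most a
constant factor and ensures \(B\geq10^3\). Let the \(w_k\) be the \(2d\) signed
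coordinate vectors. Lemma~\ref{lem:miss} applies with \(M=2\) and
\(\Prob(\Bcal)\leq0.02\).

Suppose that \(n\) tests suffice. If \(n>10^{-6}d\), there is nothing to prove.
Otherwise, for fixed \(x\), the mean of \(|h|^2\) over \(i\) is \(\beta n\).
Hence, with probability at least \(0.99\),
\[
|h|^2\leq100\beta n\leq(B/33)^2.
\]
By sign symmetry, \(\langle x,h\rangle\geq0\) with probability at least
\(1/2\). By Lemma~\ref{lem:moments}, \(|x|\leq10\sqrt d\) with probability at
least \(0.99\). Thus \eqref{eq:miss} gives
\[
\delta\geq\tfrac23\cdot0.46\,e^{-50\beta n}\geq0.3\,e^{-50\beta n}.
\]
Since \(\delta\leq1/4\), it follows that
\(50\beta n\geq\log(0.3/\delta)\geq\frac18\log(1/\delta)\).
\end{proof}

\subsection{Dependence on the archive size}

For the term \(\log(\varepsilon^2K)\) we use many more checkpoints than
dimensions. We need the following standard facts \cite{Vershynin,Wainwright}.
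\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item For \(0<t<1\), \(\Prob(|\chi_n^2-n|>nt)\leq2e^{-nt^2/8}\).
\item A \(1\)-Lipschitz function of a standard Gaussian vector exceeds its mean
by more than \(t\) with probability at most \(e^{-t^2/2}\).
\item A \(d\times m\) standard Gaussian matrix has expected spectral norm at
most \(\sqrt d+\sqrt m\).
\item For \(K\) independent samples from a law on \(\R^d\), the expected
supremum over open half-spaces of the absolute difference between empirical
and true measure is at most \(C\sqrt{d/K}\).
\end{enumerate}

\begin{lemma}[A well-distributed frame]
\label{lem:frame}
There are absolute constants \(C_0,M_0\) with the following property. If
\(d\geq C_0\log K\), \(M:=K/d\geq M_0\) and \(1\leq q\leq d\), then there are
\(g_1,\ldots,g_K\in\R^d\) such that \(w_k=g_k/\sqrt d\) satisfy
\eqref{eq:separated} and \eqref{eq:frame}, and:
\begin{enumerate}[label=(\roman*),leftmargin=*]
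\item for every orthogonal projection \(P\) of rank at most \(q\), all but at
most \(KM^{-1/2}\) indices satisfy
\[
|Pg_k|\leq\sqrt q\,(1+M^{-1/4})+4\sqrt{\log M};
\]
\item for every unit vector \(\theta\) and \(t\in\R\), with \(Y\) standard
normal,
\[
\bigl|K^{-1}\#\{k:\langle\theta,g_k\rangle>t\}-\Prob(Y>t)\bigr|
\leq C_0M^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent standard Gaussian vectors. Apply (G1) to \(|g_k|^2\) and
\(|g_k\pm g_l|^2/2\). By polarization, \eqref{eq:separated} fails with
probability at most \(2K^2e^{-d/80000}\). By (G2) and (G3), the matrix with
columns \(g_k\) has norm at most \(3\sqrt K\), which is \eqref{eq:frame},
except with probability \(e^{-K/2}\). By (G4) and Markov's inequality, (ii)
holds with probability at least \(1/2\) if \(C_0\) is large.

For (i), let \(m=\lceil KM^{-1/2}\rceil\). For a set \(S\) of \(m\) indices,
let \(G_S\) have columns \(g_k\), \(k\in S\), and put
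\(f_S=\sup_P\|PG_S\|_F\), the supremum being over projections of rank at most
\(q\). This function is \(1\)-Lipschitz and at most \(\sqrt q\,\|G_S\|\).
By (G2) and (G3),
\[
f_S\leq\sqrt q\,(\sqrt m+\sqrt d)+4\sqrt{m\log M}
\]
except with probability \(M^{-8m}\). There are at most \((e\sqrt M)^m\) sets
\(S\), so the bound holds for all of them except with probability
\((eM^{-15/2})^m\). Since \(d/m\leq M^{-1/2}\), no \(m\) indices can then all
violate the inequality in (i) for the same \(P\). For large \(C_0\) and
\(M_0\), the four failure probabilities sum to less than one.
\end{proof}

\begin{proposition}[Cost of the archive size]
\label{prop:entropy}
There is an absolute constant \(H_0\) such that, if
\(H:=\varepsilon^2K\geq H_0\), then
\[
\Nad(K,\varepsilon,1/4)>10^{-10}\varepsilon^{-2}\log H.
\]
\end{proposition}

\begin{proof}
All asymptotic notation refers to \(H\to\infty\) and is uniform in
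\(\varepsilon\) and in the procedure. Put \(C_1=\max\{100,2C_0\}\) and
\[
d=\lceil C_1\varepsilon^{-2}\log H\rceil,
\qquad
n=\lfloor10^{-10}\varepsilon^{-2}\log H\rfloor,
\qquad
M=K/d.
\]
For large \(H\),
\begin{equation}
\sqrt H\leq M\leq H,\qquad
\varepsilon^{-2}\leq n\leq10^{-12}d,\qquad
\beta n\leq2\cdot10^{-4}\log M,\qquad
p\leq H^{-400}.
\label{eq:parameters}
\end{equation}
Moreover, \(\log K\leq2\varepsilon^{-2}\log H\), so Lemma~\ref{lem:frame}
applies with \(q=n+1\). We use the resulting archive and choose a noise law for
which every deterministic procedure with \(n\) tests misses with probability
greater than \(1/4\).

\emph{Case 1: \(H\geq1/\varepsilon\).} Take \(\xi\sim\gamma\). Here
\(K\leq H^3\), so \(\gamma(\Xi)\geq0.99-o(1)\) by \eqref{eq:tails}. Append one
test so that the span of the \(n+1\) tests contains \(g_{s(x)}\), and let
\(P_x'\) project onto this span. Define
\[
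T:=16n+32\log M,
\qquad
F_i:=\{x:|P_x'g_i|^2>T\}.
\]
Since \(T<0.99d\), the event \(\{s(x)=i\}\) is contained in \(F_i\). By
Lemma~\ref{lem:frame}(i), every \(x\) lies in at most \(KM^{-1/2}\) of the sets
\(F_i\).

For each \(i\), stop the extended procedure just before the first test that
would make the squared norm of the projection of \(g_i\) exceed \(T\). Each
test direction is known before its value is read, so this is a valid stopping
rule, and its observations determine \(F_i\). Apply Lemma~\ref{lem:gaussian}
with \(h=Bw_i=\sqrt\beta g_i\), \(V=\beta T\) and \(\alpha^2=1+128\beta\).
By \eqref{eq:parameters},
\[
\alpha^{n+1}e^{V/\alpha^2}\leq e^{144\beta n}M^{1/4}\leq M^{0.3}.
\]
Averaging over \(i\) and using concavity of the square root gives
\[
\Prob(s=i)
\leq\Bigl(\frac{M^{0.3}}K\sum_i\mathcal N(0,\alpha^2I)(F_i)\Bigr)^{1/2}
\leq M^{-0.1}.
\]
The miss probability is therefore at least \(0.99-o(1)\).

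\emph{Case 2: \(H<1/\varepsilon\).} Take \(\xi\sim\mu\), and use the notation
of Lemma~\ref{lem:miss}. Now \(n\geq H^2\geq M\), and
\[
nM^{-1/2}\geq\varepsilon^{-2}H^{-1/2}\to\infty,
\qquad
Kp\leq\varepsilon^{-2}H^{-399}.
\]
Lemma~\ref{lem:moments} gives \(\mu\leq e^{2Kp}\gamma\). By
Lemma~\ref{lem:shear} and (G1),
\[
\mu\bigl(\bigl||P_xx|^2-n\bigr|>nM^{-1/4}\bigr)
\leq2\exp\bigl(2Kp-nM^{-1/2}/8\bigr)=o(1).
\]
Hence the set \(\mathcal G\) of all \(x\) with \(|x|\leq10\sqrt d\) and
\(\bigl||P_xx|^2-n\bigr|\leq nM^{-1/4}\) has
\(\mu(\mathcal G)\geq0.99-o(1)\).

Fix \(x\in\mathcal G\), and put \(r=\sqrt\beta\,|P_xx|\) and
\(\theta=P_xx/|P_xx|\). Then
\(\langle x,h\rangle=r\langle\theta,g_i\rangle\) and
\(r^2\leq2\beta n\leq\frac18\log M\). By Lemma~\ref{lem:frame}(i) and
\(n\geq M\), all indices outside an exceptional fraction \(M^{-1/2}\) satisfy
\[
|h|^2\leq\beta n\bigl(1+O(M^{-1/4})\bigr)\leq r^2+o(1).
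\]
These indices also satisfy \(|h|^2\leq2\beta n\leq(B/33)^2\). For them,
\[
e^{\langle x,h\rangle-|h|^2/2}\geq(1-o(1))\,\psi(\langle\theta,g_i\rangle),
\qquad
\psi(t):=\min\{M^{1/4},e^{rt-r^2/2}\}.
\]
The function \(\psi\) is continuous and nondecreasing. Integrating
Lemma~\ref{lem:frame}(ii) over its level sets, and using
\(\min\{A,y\}\geq y-y^2/A\) for \(A>0\) and \(y\geq0\), gives
\[
\frac1K\sum_i\psi(\langle\theta,g_i\rangle)
\geq\Ex\psi(Y)-C_0M^{-1/4}
\geq1-(e^{r^2}+C_0)M^{-1/4}=1-o(1),
\]
uniformly on \(\mathcal G\). Since \(\psi\leq M^{1/4}\), discarding the
exceptional indices lowers this average by at most \(M^{-1/4}\). After
integration over \(\mathcal G\), discarding \(\Bcal\) costs at most
\(M^{1/4}(10^8M^2p+1/K)=o(1)\). Therefore \eqref{eq:miss} gives
\(\pi\geq0.66-o(1)\).

In both cases the miss probability exceeds \(1/4\) for large \(H\).
\end{proof}

\subsection{Nonadaptive and deterministic procedures}

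The remaining two bounds follow familiar lines \cite{PW,CDD}. We include them
to show what adaptivity and randomness each contribute.

\begin{proposition}[Restricted procedures]
\label{prop:restricted}
One has
\[
\Nnon(K,\varepsilon,1/4)\geq c\min\{K,\varepsilon^{-2}\log K\},
\qquad
\Ndet(K,\varepsilon)\geq\tfrac29(K-1).
\]
\end{proposition}

\begin{proof}
For the first bound we may assume \(K\geq4\) and, by monotonicity,
\(\varepsilon^2\geq K^{-1}\log K\). Take \(d=K\), the coordinate vectors
\(w_k=e_k\), and \(\xi\sim\gamma\). Then \(\gamma(\Xi)\geq0.98\), so a miss
probability of at most \(1/4\) implies \(\Prob(s=i)\geq0.73\). For a fixed seed
and \(n\leq K\) tests, the projection \(P\) is constant, and at least \(99\%\)
of the indices satisfy \(|BPe_i|^2\leq100\beta n\). Apply
Lemma~\ref{lem:gaussian} with \(\alpha=1\) to the disjoint events
\(\{s=i\}\) for these indices. This gives
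\[
0.73\leq0.01+\bigl(e^{100\beta n}/K\bigr)^{1/2},
\]
and hence \(100\beta n\geq\log(K/2)\geq\frac12\log K\).

For the second bound take \(u_k=e_k\in\R^K\), and run a deterministic procedure
with at most \(n\) tests on \(u^\ast=0\). Let \(P\) be the resulting projection
and \(s\) the output. Some \(j\neq s\) has \(|Pe_j|^2\leq n/(K-1)\). The
solution \(u^\ast=(I-P)e_j\) produces the same observations, with
\(E_j=|Pe_j|\) and \(E_s\geq\sqrt2-|Pe_j|\). The requirement \(E_s\leq2E_j\)
forces \(|Pe_j|^2\geq2/9\).
\end{proof}

\subsection{The sharp resolution theorem}

\begin{theorem}[Sharp auxiliary resolution]
\label{thm:main}
There is an absolute constant \(c>0\) such that, for all \(K\geq2\),
\(0<\varepsilon\leq1\) and \(0<\delta\leq1/4\),
\begin{align*}
c\min\Bigl\{K,\varepsilon^{-2}\log\frac{1+\varepsilon^2K}\delta\Bigr\}
&\leq\Nad(K,\varepsilon,\delta)
\leq\min\Bigl\{K-1,18\varepsilon^{-2}\log\frac{1+\varepsilon^2K}\delta\Bigr\},\\
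c\min\Bigl\{K,\varepsilon^{-2}\log\frac K\delta\Bigr\}
&\leq\Nnon(K,\varepsilon,\delta)
\leq\min\Bigl\{K-1,17\varepsilon^{-2}\log\frac K\delta\Bigr\},\\
\tfrac29(K-1)&\leq\Ndet(K,\varepsilon)\leq K-1.
\end{align*}
The first two lines also hold for the problem of returning an exact logged
oracle with probability \(1-\delta\), under the promise that every non-oracle
checkpoint has \(E_k>(1+\varepsilon)E_\ast\).
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{lem:shortlist} and
Proposition~\ref{prop:upper} with \(U=D\). For the adaptive lower bound, first
note that
\[
\Nad\geq c\min\{K,\varepsilon^{-2}\log(1+\varepsilon^2K)\}.
\]
This follows from Proposition~\ref{prop:entropy} if
\(\varepsilon^2K\geq H_0\), and from Proposition~\ref{prop:confidence}
otherwise. Add the bound of Proposition~\ref{prop:confidence} and use
\(\min\{K,A\}+\min\{K,A'\}\geq\min\{K,A+A'\}\). The nonadaptive bound follows
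in the same way from Propositions~\ref{prop:confidence} and
\ref{prop:restricted}. The latter also gives the deterministic bound.

Under the promise, an index with \(E_s\leq(1+\varepsilon)E_\ast\) is an oracle,
so the upper bounds persist. The promise problem has the same monotonicity
properties and also needs at least one test. The randomized lower bounds count
only misses, and every miss occurs on an instance satisfying the promise by
Lemma~\ref{lem:planted}. They therefore persist as well.
\end{proof}

For fixed \(\varepsilon\) and \(\delta\), the required resolution is thus of
order \(\log K\). The enrichment step cannot in general be dropped. For
\(\varepsilon^2=K^{-1}\log K\) and \(\delta=1/4\), nonadaptive procedures need
order \(K\) tests, whereas two stages need order \(K\log\log K/\log K\).
Further stages improve the worst-case count by at most a constant factor.

\section{Discussion and outlook}
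\label{sec:discussion}

The eventual recovery theorem of \cite{BLAS} now has two sharp quantitative
forms. For a prescribed auxiliary space, Theorem~\ref{thm:certificate} gives
the best guarantee that the tested residuals support. When the space may be
chosen, Theorem~\ref{thm:main} gives the smallest worst-case dimension, up to
an absolute constant, and shows that Riesz monitors attain it.

It is observed in \cite{BLAS} that, outside the symmetric coercive setting,
even exact residual norms can order the errors incorrectly. Our results extend
to such problems after a change of test norm. Let \(\mathcal Y\) be a Hilbert
space, and let \(b:X\times\mathcal Y\to\R\) be a bounded bilinear form such
that \(w\mapsto b(w,\cdot)\) is an isomorphism from \(V_0\) onto
\(\mathcal Y'\). Let \(u^\ast\in\Acal\) solve \(b(u^\ast,y)=\ell(y)\) for all
\(y\in\mathcal Y\), and let \(a\) serve only to define the target norm. The
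relation \(a(w,\mathcal Ty)=b(w,y)\), \(w\in V_0\), defines an isomorphism
\(\mathcal T:\mathcal Y\to V_0\), and
\[
\ell(y)-b(u_k,y)=a(z_k,\mathcal Ty).
\]
Testing with \(y\) is therefore the same as testing with \(\mathcal Ty\) in
Section~\ref{sec:setting}, and every element of \(\Acal\) is again the solution
for some load. All our statements hold with \(W=\mathcal T\mathcal Y_n\), for
finite-dimensional \(\mathcal Y_n\subset\mathcal Y\), and
\[
\eta_{W,k}=\sup_{0\neq y\in\mathcal Y_n}
\frac{\ell(y)-b(u_k,y)}{\|\mathcal Ty\|_a}.
\]
The denominator is the optimal test norm of Petrov--Galerkin theory; see, e.g.,
\cite{DHSW}. It is explicit for ultraweak formulations with an \(L^2\) target
norm. In general, applying \(\mathcal T\) requires a Riesz solve, and realizing
a prescribed \(W\) requires adjoint solves. Neither depends on the load.

The resource counted here is the number of evaluations of the load. Inner
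products among checkpoints and test functions are assumed exact and are not
counted. They can be reused across loads, but for a single inexpensive load
they may cost more than comparing \(K\) Ritz values. The lower bounds are worst
cases over all admissible archives and loads, and their constants have not been
optimized. Archives produced by a particular optimizer may need fewer tests.
Natural next steps are to determine the optimal count for an individual
archive, and to combine \eqref{eq:certificate} with validated quadrature such
as that of \cite{Zeng}.

\end{document}
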